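# TwoLook: Optimal Model Fairness by Batch Selection Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch selection promises a fair model with no change to the training code. Existing guarantees, however, concern exact retraining or an average of the iterates, and not the model that SGD actually holds. We propose TwoLook, a sampler with no hyperparameters that only reads losses of the current model and evaluates each probe example at most twice. For convex losses and any number $k$ of groups, it brings *every* iterate of unmodified SGD within $\tilde O(1/\sqrt t)$ of the optimal fair risk on the population. The resulting cost, $\tilde O(k/\epsilon^2)$ examples, is optimal up to logarithms even among methods that may redesign the optimizer. For smooth non-convex losses, the same sampler keeps the $T^{-1/4}$ stationarity rate of ordinary SGD while its fairness error falls as $T^{-3/8}$. We prove that no sampler with the same access and budget improves either exponent. We also prove that the convex rate is out of reach for samplers that evaluate each probe only once.

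## 1 Introduction

Fairness techniques are easiest to adopt when they leave the training pipeline alone. FairBatch (Roh et al., 2021) replaces only the sampler: once per epoch it evaluates the model and shifts the batch proportions toward a disadvantaged group. Its convergence guarantee covers one disparity and assumes that the model is retrained to optimality after every shift. This leaves open the question behind the whole approach. *How much is lost by changing only the sampler of a single SGD run?*

There are two natural designs, and each meets an obstacle. The first accumulates disparities into the sampling weights, as FairBatch and no-regret methods do. This tends to oscillate. For example, with group losses $\pm w$, learning rate $\eta$, and one FairBatch update of size $\alpha$ per step, the model obeys
$$w_{t+1}-2w_t+w_{t-1}=-2\eta\alpha\,\mathrm{sign}(w_t)$$
as long as the weights are not clipped. This is an oscillator without friction. The known optimal methods return an average of the iterates, which changes the output of training and has no guarantee for non-convex models.

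The second design always feeds the group that is currently worst off (Abernethy et al., 2022). To reach accuracy $\epsilon$, it estimates every group loss to accuracy $\epsilon$ at each of $\epsilon^{-2}$ steps. This takes $k\epsilon^{-4}$ evaluations.

Our main contribution is a sampler, called TwoLook, that runs the second design with only $O(k\log T)$ evaluations per step on average. It measures *changes* of the losses over dyadic time intervals. Accurate estimates keep SGD from moving far, and a model that does not move far is cheap to track. We prove that this feedback loop sustains itself. Table 1 compares the result with earlier guarantees.

**Table 1:** Guarantees for convex losses, ignoring logarithms.

| Method | Model covered | Example evaluations |
|---|---|---|
| FairBatch | exact minimizer, one disparity | not analyzed |
| Abernethy et al. (2022) | average of iterates | $k\epsilon^{-4}$ |
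| Soma et al. (2022); Haghtalab et al. (2022) | average of iterates | $k\epsilon^{-2}$ |
| **TwoLook** | **every iterate** | $k\epsilon^{-2}$ |
| Lower bound (Soma et al., 2022) | any output | $k\epsilon^{-2}$ |

TwoLook needs neither the weights, the gradients, the learning rate, nor the horizon. Our bounds do not depend on the dimension of the model.

**Notation** There are $k$ groups with distributions $P_1,\dots,P_k$, which may be populations or parts of a training set. The model $w$ lies in a closed convex set $\mathcal W$ in Euclidean space. Its loss on an example $\xi$ is $\ell(w;\xi)$. Let $L_i(w)=\mathbb E_{\xi\sim P_i}\ell(w;\xi)$ and $L=(L_1,\dots,L_k)$. For a horizon $T$ and a failure probability $\delta\in(0,1)$, let $\iota=\log_2(4kT^2/\delta)$. The symbol $\tilde O$ hides powers of $\iota$.

## 2 From Bilevel Optimization to a Fair Risk

**What a sampler controls** At step $t\ge1$, the sampler picks proportions $p_t$ from a compact convex set $\mathcal P$ of probability vectors. A batch of any size is drawn from $\sum_i p_{t,i}P_i$. SGD computes the batch gradient $g_t$ and sets
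$$w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_tg_t).$$
Given the past and $p_t$, the mean of $g_t$ is $\bar g_t=\sum_ip_{t,i}\nabla L_i(w_t)$. Subgradients are allowed for convex losses. Throughout, we assume:

- **(A1)** Each $\ell(\cdot;\xi)$ is $G$-Lipschitz, and $\|g_t\|\le G$.
- **(A2)** For all $w$ and $i$, the variable $\ell(w;\xi)-L_i(w)$ with $\xi\sim P_i$ is $M$-sub-Gaussian.

We define the *fair risk* and its optimal value as
$$R(w)=\max_{p\in\mathcal P}\langle p,L(w)\rangle,\qquad R^*=\inf_{\mathcal W}R .$$

**Equalized odds** Let the groups be the pairs $(y,z)$ of a label and a sensitive attribute, and let $\pi_y$ be the frequency of label $y$. FairBatch searches over $\mathcal P=\{p\ge0:\sum_zp_{y,z}=\pi_y\text{ for all }y\}$, for which $R(w)=\sum_y\pi_y\max_zL_{y,z}(w)$. Its bilevel problem asks for $p$ such that a minimizer of $\langle p,L(\cdot)\rangle$ has small disparity
$$\mathrm{Disp}(w)=\max_{y,z,z'}|L_{y,z}(w)-L_{y,z'}(w)|.$$
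By a standard duality argument, the fair risk controls both accuracy and disparity.

**Proposition 1.** *Suppose $R(w)\le R^*+\epsilon$.*

1. *The overall risk of $w$ exceeds that of any model with zero disparity by at most $\epsilon$.*
2. *If the bilevel problem has a zero-disparity solution $(p^\circ,w^\circ)$ with all entries of $p^\circ$ at least $\kappa>0$, then $\mathrm{Disp}(w)\le\epsilon/\kappa$.*

*Proof.* The overall risk is at most $R$, with equality at zero disparity. This gives the first claim. For the second,
$$R^*\le R(w^\circ)=\langle p^\circ,L(w^\circ)\rangle\le\langle p^\circ,L(w)\rangle\le R(w)-\kappa\,\mathrm{Disp}(w).\qquad\square$$

The second claim needs some condition, since one group may have the larger loss under every model.

**Other criteria** Equal opportunity results from merging the groups with $y=0$. Exchanging $y$ and $z$ gives the set that Roh et al. use for demographic parity. Taking $\mathcal P$ to be the simplex gives the worst-group risk.

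## 3 Update Rule of TwoLook

Let $b(t)$ be the largest power of two dividing $t$, and let $t^-=t-b(t)$. The *probe set* $S_t$ consists of $b(t)$ fresh examples from each group. We write $\ell(w;S_t)\in\mathbb R^k$ for its mean losses by group.

> **Algorithm 1: TwoLook.** At step $t=1,2,\dots$:
>
> 1. If $t$ is a power of two, draw $S_t$ and set $\hat L_t=\ell(w_t;S_t)$. Otherwise set
> $$\hat L_t=\hat L_{t^-}+\ell(w_t;S_t)-\ell(w_{t^-};S_t),$$
> where the last term was stored at step $t^-$.
> 2. For each $s=t+2^j$ with $1\le 2^j<b(t)$, draw $S_s$ and store $\ell(w_t;S_s)$.
> 3. Draw the batch with proportions $p_t\in\arg\max_{p\in\mathcal P}\langle p,\hat L_t\rangle$.

Only the current model is ever evaluated. The first $T$ steps use at most $2k\sum_{t\le T}b(t)\le2kT(1+\log_2T)$ probe evaluations.

### 3.1 Guarantee for Convex Losses

**Theorem 1.** *Let each $L_i$ be convex, and let $\mathcal W$ have diameter $D$. Let $\eta_t$ be nonincreasing and $t\eta_t$ nondecreasing. For any $T$ and $\delta$, with probability at least $1-\delta$, all $t\le T$ satisfy*
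$$R(w_t)-R^*+\|\hat L_t-L(w_t)\|_\infty\le C\left(\frac{D^2}{t\eta_t}+\iota^5\eta_tG^2+\frac{\iota^{3/2}M}{\sqrt t}\right),$$
*where $C$ is an absolute constant. For $\eta_t=D/(G\sqrt t)$, the bound is $\tilde O((GD+M)/\sqrt t)$.*

**Remark 1.** Accuracy $\epsilon$ takes $\tilde O(\epsilon^{-2})$ SGD steps, as it does with no fairness requirement. It takes $\tilde O(k\epsilon^{-2})$ probe evaluations. No smoothness, strong convexity, or uniform convergence is assumed.

The proof is in Sec. A.3, and the idea is as follows. Suppose the excess fair risk and the estimation error are both about $\epsilon\ge\eta G^2$. In $b$ steps, SGD then moves by about $\sqrt{\eta b\epsilon}$. So $b$ probes measure the change in a loss to accuracy $G\sqrt{\eta\epsilon}$, whatever $b$ is. Each estimate adds logarithmically many such changes. An error of $\epsilon$ thus produces a new error of $\tilde O(G\sqrt{\eta\epsilon})$, and this recursion is stable at $\epsilon=\tilde O(\eta G^2)$.

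### 3.2 Guarantee for Non-convex Losses

Without convexity, we ask for a local solution of both levels of the bilevel problem. For $p\in\mathcal P$, define
$$\mathrm{Grad}(w,p)=\Big\|\sum_ip_i\nabla L_i(w)\Big\|^2,\qquad \mathrm{Slack}(w,p)=R(w)-\langle p,L(w)\rangle\ge0 .$$
Small Grad means that $w$ is nearly stationary for the inner problem with weights $p$. Slack is the fairness error. For equalized odds it equals
$$\sum_{y,z}p_{y,z}\Big(\max_{z'}L_{y,z'}(w)-L_{y,z}(w)\Big).$$
Thus a group can be advantaged only if it has almost no weight left to give up. If all entries of $p$ are at least $\kappa$, then $\mathrm{Disp}(w)\le\mathrm{Slack}(w,p)/\kappa$.

**Theorem 2.** *Let $\mathcal W$ be the whole space, let each $\nabla L_i$ be $\rho$-Lipschitz, and let $R(w_1)-R^*\le\Delta$. Use a constant learning rate $\eta\in[1/T,\,T^{-1/2}]$. With probability at least $1-\delta$, there are $p_1^*,\dots,p_T^*\in\mathcal P$ with*
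$$\frac1T\sum_{t\le T}\mathrm{Grad}(w_t,p_t^*)\le\frac{C\iota^4}{\eta T},\qquad
\frac1T\sum_{t\le T}\mathrm{Slack}(w_t,p_t^*)\le C\iota^4\left(\frac1{\eta T}+\Big(\frac\eta T\Big)^{1/4}\right),$$
*where $C$ depends only on $G,M,\rho,\Delta$.*

**Remark 2.** With $\eta=T^{-1/2}$, a typical iterate has gradient norm $\tilde O(T^{-1/4})$ and slack $\tilde O(T^{-3/8})$. More generally, gradient norm $\epsilon$ and slack $\tau\ge\epsilon^2$ take $\tilde O(\epsilon^{-4}+\epsilon^{-1}\tau^{-2})$ steps. Fairness to within $\epsilon^{3/2}$ therefore comes at the usual $\epsilon^{-4}$ cost of SGD.

The proof is in Sec. A.4. Here the estimation error is too large to be charged at every step. Its large part changes slowly, however, so we absorb it into the objective and pay only for its total variation.

**Error rates in place of surrogate losses** Fairness is usually defined through error rates, while training uses the cross-entropy $\ell^{\rm CE}$. A sampler can bridge this gap for a classifier that draws its prediction from its softmax output. The error probability of this classifier is $\ell=1-e^{-\ell^{\rm CE}}$.

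**Corollary 1.** *Let $\ell^{\rm CE}(\cdot;\xi)$ be Lipschitz and have a Lipschitz gradient, uniformly in $\xi$. Run SGD on $\ell^{\rm CE}$ with batch size one. Let TwoLook track $\ell$ and pass each drawn training example to SGD with probability $e^{-\ell^{\rm CE}(w_t;\xi)}$, skipping the step otherwise. Then Theorem 2 holds with $L_i$ equal to the error rate of group $i$.*

*Proof.* Since $\nabla\ell=e^{-\ell^{\rm CE}}\nabla\ell^{\rm CE}$, the update direction is bounded and has conditional mean $\sum_ip_{t,i}\nabla L_i(w_t)$. The proof of Theorem 2 uses nothing else about $g_t$. Also, $\ell$ lies in $[0,1]$, is Lipschitz, and has a Lipschitz gradient. $\square$

## 4 Optimality

### 4.1 Convex Losses

Soma et al. (2022) consider the worst-group risk with bounded convex losses and constant $G,D,M$. They prove that any algorithm drawing $n\ge k$ examples has worst-case expected excess risk $\Omega(\sqrt{k/n})$. The algorithm may use the examples in any way. Theorem 1 with batch size one matches this bound up to logarithms. Changing only the sampler therefore loses at most logarithmic factors.

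### 4.2 Non-convex Losses

A *sampler with budget $B\ge1$* chooses the proportions $p_t$ and learns about examples only by evaluating them at the current model. In $T$ steps, at most $BT$ evaluations take place, including those of training examples. With two groups and constant batch size, TwoLook has $B=O(\log T)$.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $C/T\le\eta\le T^{-1/2}$. Take any sampler with budget $B$, even one that sees the weights and gradients. Then some instance of Theorem 2 with two groups and $G,M,\rho,\Delta\le C$ satisfies, for every choice of the $p_t^*$,*
$$\mathbb E\,\frac1T\sum_{t\le T}\mathrm{Grad}(w_t,p^*_t)\ge\frac c{\eta T},\qquad
\mathbb E\,\frac1T\sum_{t\le T}(\mathrm{Grad}+\mathrm{Slack})(w_t,p^*_t)\ge\frac c{\sqrt B}\Big(\frac\eta T\Big)^{1/4}.$$

Both terms of Theorem 2 are thus necessary throughout this range of learning rates. The proof is in Sec. A.5.

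### 4.3 Necessity of the Second Look

A *one-look sampler* observes only the losses of the current model on fresh probe examples. Each probe is evaluated once and is not used for training.

**Theorem 4.** *There is an instance of Theorem 1 with two groups, batch size one, and $G,D,M\le2$ such that the following holds. For every constant learning rate $\eta\in[1/T,\,1/(800\sqrt B)]$, every one-look sampler with budget $B$ has*
$$\mathbb E\,\frac1T\sum_{t\le T}\big(R(w_t)-R^*\big)\ge c\,\eta^{1/2}B^{-1/4},$$
*where $c>0$ is an absolute constant.*

At $\eta=T^{-1/2}$ and a logarithmic budget, one look gives no better than $T^{-1/4}$, while two looks give $T^{-1/2}$, both up to logarithms. The proof is in Sec. A.6.

## 5 Related Work

**Model Fairness** Equalized odds and equal opportunity are due to Hardt et al. (2016). Agarwal et al. (2018) enforce such criteria through repeated retraining and return a mixture of models. Sagawa et al. (2020) minimize the worst-group risk in a single run. Soma et al. (2022), Haghtalab et al. (2022), and Zhang et al. (2023) obtain nearly optimal rates for this problem with averaged iterates. To our knowledge, Theorem 1 is the first such rate for the iterates of plain SGD itself.

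For non-convex minimax problems, Lin et al. (2020) give an $\epsilon^{-8}$ bound for stochastic descent-ascent, and Rafique et al. (2022) give $\epsilon^{-6}$ with proximal subproblems. Zhang and Xiao (2022) use $\epsilon^{-5}$ loss evaluations in a variance-reduced prox-linear method that assumes smooth individual losses. These notions of stationarity correspond to $\tau=\epsilon^2$ in Remark 2, where TwoLook needs $\tilde O(\epsilon^{-5})$ plain SGD steps. Recent methods for minimax and constrained problems (Khan and Xu, 2026; Bollapragada and Kumar, 2026) also replace the optimizer.

**Batch Selection** Our problem and interface come from FairBatch, which Zeng et al. (2021) extend to federated learning. The closest algorithm is that of Abernethy et al. (2022), and step 3 of TwoLook is their selection rule. It differs in how the losses are estimated.

**Techniques** Estimating differences on shared examples is the idea of SPIDER (Fang et al., 2018), which Zhang and Xiao (2022) apply to function values. Nested and tree-shaped versions appear in Zhou et al. (2018) and Arora et al. (2023). Comparing SGD with its own earlier iterates follows Shamir and Zhang (2013) and Harvey et al. (2019). The Moreau envelope argument follows Davis and Drusvyatskiy (2019). What we add is the joint control of SGD's movement and of the estimator that steers it, together with the lower bounds.

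## 6 Conclusion

A sampler that reads only current losses can make every iterate of plain SGD approach the optimal fair risk at the minimax rate, up to logarithms. For non-convex losses, we determined the best exponents that such samplers can achieve for typical iterates. Our results are theoretical, and we have not optimized the logarithmic factors. They do not cover Adam or the 0/1 error of deterministic classifiers.

## A Appendix – Theory

### A.1 Concentration

**Probe errors** Let $E_t=\hat L_t-L(w_t)$, $E_0=0$, and $\zeta_t=E_t-E_{t^-}$. Then
$$E_t=\sum_{s\in A(t)}\zeta_s,\qquad A(t)=\{s\ge1:\ s\le t<s+b(s)\}.$$
The set $A(t)$ consists of the positive terms of $t,t^-,(t^-)^-,\dots$. It has at most $\iota$ elements. Its smallest element is its only power of two and exceeds $t/2$.

The set $S_t$ affects no decision before step $t$, so it is independent of $w_1,\dots,w_t$. Given these iterates, each coordinate of $\zeta_t$ is a mean of $b(t)$ independent centered variables. They are $2M$-sub-Gaussian by (A2). If $t^->0$, they are also $G\|w_t-w_{t^-}\|$-sub-Gaussian by (A1). Hence, except with probability $2kTe^{-\iota}$, all $t\le T$ satisfy
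$$\|\zeta_t\|_\infty\le\sqrt{2\iota/b(t)}\;\min\{2M,\ G\|w_t-w_{t^-}\|\},\tag{1}$$
where the second entry is omitted if $t^-=0$.

**Gradient noise** Let $\mathcal F_q$ be generated by $S_1,\dots,S_q$ and the batches before step $q$. Put $Y_q(u)=2\eta_q\langle\bar g_q-g_q,w_q-u\rangle$. If $u_q$ is $\mathcal F_q$-measurable, Hoeffding's lemma gives
$$\mathbb E[e^{\theta Y_q(u_q)}\mid\mathcal F_q]\le\exp\big(2\theta^2\eta_q^2G^2\|w_q-u_q\|^2\big).$$
Fix $s$ and $\theta>0$. By Ville's inequality, except with probability $e^{-\iota}$, all $r\ge s$ satisfy
$$\sum_{q=s}^{r-1}Y_q(u_q)\le2\theta G^2\sum_{q=s}^{r-1}\eta_q^2\|w_q-u_q\|^2+\frac\iota\theta.\tag{2}$$

For each pair $s<t\le T$, let $V=G^2\sum_{q=s}^{t-1}\eta_q^2$. Apply (2) with $\theta=1/(4V)$ and $u_q=u=w_s$. In the convex case, apply it also with $u=w^*$, a minimizer of $R$. This gives, for all $r\in[s,t]$,
$$\sum_{q=s}^{r-1}Y_q(u)\le\tfrac12\max_{s\le q\le t}\|w_q-u\|^2+4V\iota.\tag{3}$$

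Sec. A.4 applies (2) once more. The total failure probability is at most $(2kT+T^2+1)e^{-\iota}\le\delta$. In Secs. A.2–A.4, we work on the event that all these bounds hold.

### A.2 Movement of SGD

We treat both theorems together, with $\rho=0$ in the convex case. For a shift $c\in\mathbb R^k$, define
$$R_c(w)=\max_{p\in\mathcal P}\langle p,L(w)+c\rangle,\qquad \varphi_c(w)=\min_{v\in\mathcal W}\{R_c(v)+\rho\|v-w\|^2\},$$
$$\Gamma_c=R_c-\varphi_c\ge0,\qquad e_q(c)=\|E_q-c\|_\infty .$$

Since $p_q$ maximizes $\langle p,\hat L_q\rangle$, we have $\langle p_q,L(w_q)+c\rangle\ge R_c(w_q)-2e_q(c)$. Fix $u\in\mathcal W$ and write $X_q=\|w_q-u\|^2$. Convexity, or $\rho$-smoothness, gives
$$\langle\bar g_q,w_q-u\rangle\ge\langle p_q,L(w_q)-L(u)\rangle-\tfrac\rho2X_q\ge R_c(w_q)-R_c(u)-2e_q(c)-\tfrac\rho2X_q .$$
Projection does not increase the distance to $u$, so
$$X_{q+1}\le X_q-2\eta_q\big(R_c(w_q)-R_c(u)\big)+\rho\eta_qX_q+4\eta_qe_q(c)+\eta_q^2G^2+Y_q(u).\tag{4}$$

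Now take $s<t\le T$ and $u$ as in (3). Let $H=\sum_{q=s}^{t-1}\eta_q$ and $\bar X=\max_{s\le q\le t}X_q$. Summing (4) gives, for all $r\in[s,t]$,
$$X_r+2\sum_{q=s}^{r-1}\eta_q\big(R_c(w_q)-R_c(u)\big)\le X_s+\big(\tfrac12+\rho H\big)\bar X+5\sum_{q=s}^{t-1}\eta_q\big(e_q(c)+\eta_qG^2\iota\big).\tag{5}$$
Inequality (3) does not involve $c$, so (5) holds for all shifts at once.

**Lemma 1 (Movement).** *If $s<t\le T$ and $\rho H\le1/12$, then for every $c$,*
$$\|w_t-w_s\|^2\le20\sum_{q=s}^{t-1}\eta_q\big(\Gamma_c(w_s)+e_q(c)+\eta_qG^2\iota\big).$$

*Proof.* Take $u=w_s$, so that $X_s=0$. By the definition of $\Gamma_c$, we have $R_c(w_s)-R_c(w_q)\le\Gamma_c(w_s)+\rho\bar X$ for $q\in[s,t]$. Choose $r$ with $X_r=\bar X$ in (5). Then
$$\bar X\le\big(\tfrac12+3\rho H\big)\bar X+2H\,\Gamma_c(w_s)+5\sum_{q=s}^{t-1}\eta_q\big(e_q(c)+\eta_qG^2\iota\big).$$
The coefficient of $\bar X$ on the right is at most $3/4$. Rearranging proves the claim. $\square$

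### A.3 Proof of Theorem 1

Take $\rho=0$ and $c=0$. Write $\gamma_t=R(w_t)-R^*=\Gamma_0(w_t)$ and $e_t=\|E_t\|_\infty$, and let
$$\beta_t=\frac{D^2}{t\eta_t}+\iota^5\eta_tG^2+\frac{\iota^{3/2}M}{\sqrt t}.$$
Fix $t\ge2$. The set $I=\{\lceil t/2\rceil,\dots,t-1\}$ has $n=\lfloor t/2\rfloor\ge t/3$ elements. Put
$$\eta=\eta_t,\qquad \gamma=\max_{q\in I}\gamma_q,\qquad e=\max_{q\in I}e_q,\qquad \nu=e+2\eta G^2\iota .$$
For $q\in I$, the assumptions on the schedule give $\eta\le\eta_q\le2\eta$ and $\beta_q\le2\beta_t$. Thus for $s\in I$, the last term of (5) is at most $5H\nu$.

**Step 1: Accurate estimates give a good iterate.** For $1\le h\le n$, let $m(h)=\min\{\gamma_q:t-h\le q<t\}$. Apply (5) with $u=w^*$, $s=t-n$, and $r=t$. This gives $2Hm(n)\le\frac32D^2+5H\nu$, so
$$m(n)\le\frac{3D^2}{t\eta}+3\nu .$$

Let $2\le h\le n$ and $h'=\lceil h/2\rceil$. We claim that $m(h')\le m(h)+20\nu$. Let $s$ attain $m(h)$. The claim is immediate if $s\ge t-h'$, so assume otherwise.

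Apply (5) with $u=w_s$. All the terms $\gamma_q-\gamma_s$ on its left side are nonnegative. Choosing $r$ with $X_r=\bar X$ therefore gives $\bar X\le10H\nu$. Choosing $r=t$ then gives
$$2\eta h'\big(m(h')-m(h)\big)\le10H\nu\le40\eta h'\nu,$$
which is the claim.

After at most $\iota$ halvings, we reach $m(1)=\gamma_{t-1}$. Also $\gamma_t\le\gamma_{t-1}+2\eta G^2$, because $R$ is $G$-Lipschitz. Hence
$$\gamma_t\le\frac{3D^2}{t\eta}+24\iota\nu\le48(\beta_t+\iota e).\tag{6}$$

**Step 2: Good iterates give an accurate estimate.** Suppose $s\in A(t)$ is not a power of two. Then $[s^-,s-1]\subseteq I$, and Lemma 1 gives $\|w_s-w_{s^-}\|^2\le40\eta\,b(s)(\gamma+\nu)$. By (1),
$$\|\zeta_s\|_\infty\le G\sqrt{80\iota\eta(\gamma+\nu)}.$$
The power of two in $A(t)$ contributes at most $4M\sqrt{\iota/t}$. Summing over $A(t)$ and multiplying by $\iota$ gives
$$\iota e_t\le4\beta_t+9\sqrt{\beta_t(\gamma+e+2\beta_t)}.\tag{7}$$

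**Step 3: Closing the loop.** Choose an absolute constant $K$ with $4+9\sqrt{292K}\le K$. We show by induction that
$$\iota e_t\le K\beta_t,\qquad\gamma_t\le144K\beta_t .$$
For $t=1$, we have $\gamma_1\le GD\le\beta_1$, and (1) gives $\iota e_1\le3\beta_1$.

For $t\ge2$, the induction hypothesis gives $\iota e\le2K\beta_t$ and $\gamma\le288K\beta_t$. By (6), $\gamma_t\le48(1+2K)\beta_t\le144K\beta_t$. By (7), $\iota e_t\le(4+9\sqrt{292K})\beta_t\le K\beta_t$. $\square$

### A.4 Proof of Theorem 2

The symbol $\lesssim$ hides constants depending on $G,M,\rho,\Delta$. We may assume $\rho\ge1$. At any step, a maximizer $p$ of $\langle p,L(w_t)\rangle$ has $\mathrm{Slack}=0$ and $\mathrm{Grad}\le G^2$. This trivial choice proves the theorem for $T<144\rho^2$, so we may also assume $\rho\eta\le1/12$.

Let $h$ be the power of two with $1/24<\rho\eta h\le1/12$, and let $N=\lfloor T/h\rfloor\lesssim\eta T$. The *windows* are $W_n=[nh,(n+1)h-1]$ for $1\le n<N$. At most $2h$ steps lie outside them. There we use the trivial choice, which adds $\lesssim1/(\eta T)$ to the average of Grad. From now on, sums over $t$ run over the windows.

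On $W_n$ we use the shift $c_n=E_{nh}$. For $t\in W_n$, put
$$\Gamma_t=\Gamma_{c_n}(w_t),\qquad e_t=e_t(c_n),\qquad a_t=\Gamma_t+e_t+\eta G^2\iota,\qquad\text{and let }\ \Sigma=\sum_ta_t.$$

**Step 1: Movement within a window.** Let $nh\le s<t\le(n+1)h$ with $t-s=2^j$. We claim that
$$\|w_t-w_s\|^2\le80\iota\eta\sum_{q=s}^{t-1}a_q.\tag{8}$$
Let $Q_{-1}=\{s\}$ and $Q_i=[s+2^i,s+2^{i+1}-1]$ for $0\le i<j$. Let $s_i$ minimize $\Gamma_q$ over $Q_i$, and put $s_j=t$. Since $s_{i+1}-s_i\le4|Q_i|$, Lemma 1 gives
$$\|w_{s_{i+1}}-w_{s_i}\|^2\le20\eta\Big(4\sum_{q\in Q_i}\Gamma_q+\sum_{q=s_i}^{s_{i+1}-1}(e_q+\eta G^2\iota)\Big).$$
Summing these $j+1\le\iota$ inequalities and using Cauchy–Schwarz proves (8).

**Step 2: Errors from short intervals.** For $t\in W_n$, the vector $E_t-c_n$ is the sum of $\zeta_s$ over those $s\in A(t)$ with $s>nh$. For such $s$, the interval $[s^-,s-1]$ lies in $W_n$. Each $\zeta_s$ occurs for $b(s)$ values of $t$, and (1) and (8) give
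$$b(s)\|\zeta_s\|_\infty\lesssim\iota\Big(\eta\,b(s)\sum_{q=s^-}^{s-1}a_q\Big)^{1/2}.$$
For a fixed value $b$ of $b(s)$, these intervals are disjoint, and there are at most $T/b$ of them. Apply Cauchy–Schwarz and sum over the at most $\iota$ values of $b$:
$$\sum_te_t\lesssim\iota^2\sqrt{\eta T\Sigma}.\tag{9}$$

**Step 3: Errors from long intervals.** Let $\Lambda=\sum_{n=1}^{N-1}\|w_{(n+1)h}-w_{nh}\|$. By (8) and Cauchy–Schwarz,
$$\Lambda\le\sqrt{80N\iota\eta\Sigma}\lesssim\eta\sqrt{\iota T\Sigma}.\tag{10}$$
For a power of two $b\ge h$, let $Z_b$ be the sum of $\|\zeta_s\|_\infty$ over $s\le Nh$ with $b(s)=b$. Apart from $s=b$, the intervals $[s^-,s-1]$ are disjoint unions of windows. So (1) gives
$$Z_b\le\sqrt{2\iota/b}\;\min\{2M+G\Lambda,\ 2MT/b\}.\tag{11}$$
Summing the geometric series,
$$Z:=\sum_{b\ge h}Z_b\lesssim\sqrt{\iota\eta}\,(1+\Lambda).\tag{12}$$
Each $\zeta_s$ occurs in a run of consecutive shifts $c_n$. Therefore
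$$\|c_1\|_\infty+\sum_{n=1}^{N-2}\|c_{n+1}-c_n\|_\infty+\|c_{N-1}\|_\infty\le2Z.\tag{13}$$

**Step 4: Descent on the shifted objective.** For $t\in W_n$, let $v_t$ attain the minimum in $\varphi_{c_n}(w_t)$. It is $\mathcal F_t$-measurable. The minimized function is $\rho$-strongly convex, so
$$\|w_t-v_t\|^2\le2\Gamma_t/\rho.\tag{14}$$
We have $R_{c_n}(w_t)-R_{c_n}(v_t)=\Gamma_t+\rho\|w_t-v_t\|^2$. Use $v_t$ as a candidate in $\varphi_{c_n}(w_{t+1})$, and apply (4) with $u=v_t$:
$$\varphi_{c_n}(w_{t+1})\le\varphi_{c_n}(w_t)+\rho\big(-2\eta\Gamma_t+4\eta e_t+\eta^2G^2+Y_t(v_t)\big).\tag{15}$$
By (2) with $\theta=\rho/(4\eta G^2)$ and (14),
$$\sum_tY_t(v_t)\le\eta\sum_t\Gamma_t+4\eta G^2\iota/\rho .$$

Since $|\varphi_c-\varphi_{c'}|\le\|c-c'\|_\infty$, inequality (13) shows that the decrements $\varphi_{c_n}(w_t)-\varphi_{c_n}(w_{t+1})$ sum to at most
$$\varphi_0(w_h)-\varphi_0(w_{Nh})+2Z\le R(w_h)-R^*+2Z\le\Delta+\eta hG^2+2Z.$$
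Summing (15) and dividing by $\rho\eta$ now gives
$$\sum_t\Gamma_t\lesssim\frac{1+Z}\eta+\sum_te_t+\eta T+\iota .$$
Insert (9), (10), and (12), and use $\eta T\le1/\eta$. We obtain $\Sigma\lesssim\iota/\eta+\iota^2\sqrt{\Sigma/\eta}$, and hence
$$\Sigma\lesssim\iota^4/\eta.\tag{16}$$

**Step 5: Size of the shifts.** By (10), (16), and $\eta T\ge1$, we have $1+\Lambda\lesssim\iota^{5/2}\sqrt{\eta T}$. Bounding the minimum in (11) by the geometric mean gives $bZ_b\lesssim\sqrt{\iota T(1+\Lambda)}$. Each $\zeta_s$ belongs to the current shift for at most $b(s)$ steps. Thus
$$\frac1T\sum_{n=1}^{N-1}h\|c_n\|_\infty\le\frac1T\sum_{b\ge h}bZ_b\lesssim\iota^3\Big(\frac\eta T\Big)^{1/4}.\tag{17}$$

**Step 6: The weights.** Fix $t\in W_n$. The function $\langle p,L(v)+c_n\rangle+\rho\|v-w_t\|^2$ is strongly convex in $v$ and linear in $p$. It therefore has a saddle point $(v_t,p_t^*)$, at which
$$\langle p_t^*,L(v_t)+c_n\rangle=R_{c_n}(v_t),\qquad\sum_ip^*_{t,i}\nabla L_i(v_t)=2\rho(w_t-v_t).$$
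Smoothness and (14) give $\mathrm{Grad}(w_t,p_t^*)\le9\rho^2\|w_t-v_t\|^2\le18\rho\Gamma_t$.

Comparing $v=w_t$ with the minimizer $v_t$ gives $\langle p_t^*,L(w_t)+c_n\rangle\ge\varphi_{c_n}(w_t)=R_{c_n}(w_t)-\Gamma_t$. Hence $\mathrm{Slack}(w_t,p_t^*)\le\Gamma_t+2\|c_n\|_\infty$. The theorem follows from (16) and (17). $\square$

### A.5 Proof of Theorem 3

**The instances** Let $v=(\eta T)^{-1/2}$, $K=\lfloor1/(20v)\rfloor$, and $\sigma=\sqrt{K/(8BT)}$. Taking $C$ large makes $v$ and $\eta$ as small as needed. Since $v\ge T^{-1/4}$, we have $\sigma\le v/2$.

Fix a smooth bump $\chi:\mathbb R\to[0,1]$ that is supported in $[0,5]$, equals $1$ on $[2,3]$, and has $|\chi'|\le1$. For $n\le K$, let $\chi_n(y)=\chi(y-5n+5)$, and call $[5n-3,5n-2]$ the $n$-th *plateau*. Let $f$ be smooth, with $f(y)=y$ for $y\le1/v$, $f\le1/v+1$, $0\le f'\le1$, and $|f''|\le2$.

The model is $w=(x,y)\in\mathbb R^2$, with $w_1=0$. The groups are $+$ and $-$, and $\mathcal P$ is the simplex. Given $\theta\in\{\pm1\}^K$, an example consists of its group and independent signs $\xi_1,\dots,\xi_K$ with means $\sigma\theta_n$. An example of group $\pm$ has loss
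$$\ell(w;\xi)=\pm\Big(x-\sum_n\xi_n\chi_n(y)\Big)-vf(y).$$
The parameters $G,M,\rho,\Delta$ are bounded by an absolute constant.

**SGD crosses every plateau** Each step changes $y$ by at most $2\eta$. While $y_t\le1/v$, the conditional mean of the change is at least $\eta(v-\sigma)\ge\eta v/2$, whatever the sampler does.

Suppose $y_t\le5K$ for all $t\le T$. Since $5K\le1/(4v)$ and $\eta vT=1/v$, the martingale part of $y_T$ is then at most $-1/(8v)$. Its variance is at most $4\eta^2T\le4$, so this has probability at most $256v^2\le1/10$.

Let $\mathcal A$ be the complementary event. On a plateau, $y$ grows by exactly $\eta v$ per step, and the plateau is first entered within $2\eta\le1/2$ of its left end. So on $\mathcal A$, SGD spends at least $h=\lfloor1/(2\eta v)\rfloor$ steps on each plateau, and $Kh\ge T/160$. At these steps, $\mathrm{Grad}\ge v^2$ for every $p$. This proves the first bound, for every $\theta$.

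**The sampler cannot learn $\theta$** Evaluating a loss or a gradient reveals at most one sign $\xi_n$ of one example. Let $N_n$ be the number of examples whose $n$-th sign is revealed, so $\sum_nN_n\le BT$. The run is a function of the revealed signs and of independent randomness.

By the chain rule, flipping $\theta_n$ changes the law of the run by at most $4\sigma^2\mathbb E_\theta N_n$ in KL divergence. By the inequalities of Pinsker and Jensen, the corresponding total variation distance, averaged over $n$, is at most $\sqrt{2\sigma^2BT/K}=1/2$. For uniform $\theta$, any estimators $\hat\theta_n$ therefore err with probability at least $1/4$ on average over $n$.

Let $\hat\theta_n$ be the majority sign of $x_t$ during the first $h$ steps on plateau $n$, with ties and undefined cases decided arbitrarily. On average over $n$, the event $\mathcal A\cap\{\hat\theta_n\ne\theta_n\}$ has probability at least $3/20$. On this event, at least $h/2$ of those steps have
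$$|L_+(w_t)-L_-(w_t)|=2|x_t-\sigma\theta_n|\ge2\sigma .$$

Consider any $p$ at such a step. If $|p_+-p_-|>1/2$, then $\mathrm{Grad}>1/4$. Otherwise both weights are at least $1/4$, and $\mathrm{Slack}\ge\sigma/2$. The expected average of $\min_p(\mathrm{Grad}+\mathrm{Slack})$ is thus at least a constant times $\sigma$, and so the same holds for some fixed $\theta$. Finally, $\sigma$ is at least a constant times $B^{-1/2}(\eta/T)^{1/4}$. $\square$

### A.6 Proof of Theorem 4

Let $\mathcal W=[-1,1]$, and let $\mathcal P$ be the simplex on the groups $+$ and $-$. An example of group $\pm$ has loss $(\pm1+\xi_1)w+\xi_2$, where $\xi_1$ is a uniform sign and $\xi_2$ is an independent standard Gaussian. Then $R(w)=|w|$ and $R^*=0$.

Let $h=\lfloor1/(400\eta\sqrt B)\rfloor$, so $2\le h\le T$. Form $\lfloor T/h\rfloor$ disjoint windows of $h$ steps. Call a window *heavy* if it contains more than $N=200Bh$ probes. At most one percent of the windows are heavy.

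Fix a window starting at $s$, and condition on the past. Modify the sampler so that it stops probing after $N$ probes in this window. This changes nothing unless the window is heavy. We claim that, for the modified sampler, each $t$ in the window with $t-s\ge h/2$ satisfies
$$\Pr\big(|w_t|\ge\eta\sqrt{h/8}\big)\ge0.05.\tag{18}$$

The model moves by at most $2\eta h\le1/4$ during the window, so (18) is clear if $|w_s|\ge1/2$. Otherwise no projection occurs, and $w_t=\tilde w_t-\eta U_t$. Here $\tilde w_t$ is determined by $w_s$ and the groups drawn, and $U_t$ is the sum of the signs $\xi_1$ of the training examples at steps $s,\dots,t-1$.

Consider a reference process in which probes are answered at $\tilde w_t$ in place of $w_t$. In this process, the walk $U$ is independent of everything the sampler sees and does, and hence of $\tilde w_t$. The Paley–Zygmund inequality gives $\Pr(|U_t|\ge\frac12\sqrt{t-s})\ge3/16$. By the symmetry of $U_t$, the event in (18) has reference probability at least $3/32$.

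Given its own sign $\xi_1$, a probe at step $q$ is Gaussian with unit variance in both processes. The two means differ by at most $2\eta|U_q|$. In the reference process, the probe times are independent of $U$, and $\mathbb E U_q^2\le h$. So the KL divergence of the reference process from the true one is at most $2N\eta^2h\le1/400$. By Pinsker's inequality, their total variation distance is below $0.04$. This proves (18).

For the original sampler, the probability in (18) is at least $0.04$ on average over the windows, at each offset $t-s\ge h/2$. These offsets cover at least a sixth of all steps. The expected average of $|w_t|$ is therefore at least a constant times $\eta\sqrt h$, which is at least a constant times $\eta^{1/2}B^{-1/4}$. $\square$
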